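\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{cite}

\newcommand{\Mc}{\mathcal M}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Nc}{\mathcal N}
\newcommand{\cb}{\mathbf c}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Wopt}{\hat W^{\rm opt}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Improved Approximation Guarantees for Multi-User Scheduling in the LTE Cellular Uplink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted sum rate maximization for multi-user (MU) scheduling in the LTE uplink, as formulated by Prasad, Zhang, Zhu and Rangarajan. Up to $T$ users share a contiguous chunk of resource blocks, each such assignment enters at most $\Delta$ binary packing constraints, and there are $J$ generic knapsack constraints. Their local ratio algorithm has approximation ratio $1+T+\Delta+2J$ or $1+T+\Delta+3J$, depending on the knapsack weights. Let $k=T+\Delta+\min\{J,1\}$. For all fixed $T,\Delta,J$ and $\epsilon>0$, and for arbitrary non-negative metrics, we give a deterministic polynomial-time algorithm with ratio
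\[
\min\left\{\frac k2+\frac53,\ \frac{(\sqrt k+1)^2}{4}+4\right\}+\epsilon .
\]
For small $\epsilon$ this improves the earlier guarantee for every choice of parameters except the single-user case $T=1$, $\Delta=J=0$. With two co-scheduled users and no knapsack constraints, the ratio drops from $3$ to $8/3+\epsilon$. A known hardness result implies that the leading term $(T+\Delta)/4$ is optimal as $T+\Delta$ grows, unless ${\rm NP}\subseteq{\rm BPP}$. The degree of the polynomial running time is large, so the algorithm is not meant for real-time use.
\end{abstract}

\section{Introduction}

An LTE base-station divides its uplink (UL) bandwidth into resource blocks (RBs) and reassigns them in every scheduling interval. With several receive antennas it can serve more than one user on the same RB, which is called multi-user (MU) scheduling. The standard limits how this may be done. The RBs of a user have to be consecutive, and users who share one RB have to share all of their RBs. The capacity of the control channel and the interference tolerated by neighboring cells impose further packing constraints.

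Prasad, Zhang, Zhu and Rangarajan \cite{prasad} captured these rules in an integer program with three fixed parameters. These are the number $T$ of users allowed on an RB, the column sparsity $\Delta$ of a family of binary constraints, and the number $J$ of generic knapsack constraints. Say that an algorithm has \emph{ratio} $\rho$ if it always attains at least a fraction $1/\rho$ of the optimum. The main theorem of \cite{prasad} states that the problem is APX-hard and that a local ratio test (LRT) based algorithm has ratio $1+T+\Delta+3J$. The ratio is $1+T+\Delta+2J$ if no generic knapsack weight exceeds $1/2$, and additional enumeration gives $2+T+\Delta+2J$ in general.

Our aim is to find out how far this ratio can be lowered in polynomial time, for fixed $T,\Delta,J$ and with no assumption on the metrics other than non-negativity. With $k=T+\Delta+\min\{J,1\}$, the contributions are the following.
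\begin{enumerate}
\item We show that, up to an arbitrarily small loss, any fixed number of generic knapsack constraints can be replaced by one more unit of column sparsity. Our ratios are therefore the same for every $J\geq1$.
\item We give a local search algorithm with ratio $k/2+5/3+\epsilon$. It beats all the guarantees of \cite{prasad} unless $(T,\Delta,J)=(1,0,0)$. In that single-user case we do not improve on the ratio $2$.
\item We give a rounding algorithm with ratio $(\sqrt k+1)^2/4+4+\epsilon$, which is the better of the two for $k\geq20$.
\item Together with a hardness result from \cite{hm}, this shows that the best polynomial-time ratio is $(1/4+o(1))(T+\Delta)$ as $T+\Delta\to\infty$, unless ${\rm NP}\subseteq{\rm BPP}$.
\end{enumerate}

\subsection{Related Work}

The case $(T,\Delta,J)=(1,0,0)$ is the weighted job interval selection problem. It is APX-hard \cite{spieksma} and admits ratio $2$ \cite{barnoy,bd}. Smaller ratios have been obtained for unit and for bounded profits \cite{cor,bno}. Kulik, Shachnai and Tamir \cite{kst} use Lagrangian relaxation to add one budget constraint to a subset selection problem while raising the ratio by $1+\epsilon$. Combined with \cite{prasad}, this gives $T+\Delta+2+\epsilon$ when $J=1$. For $J=0$ the problem is also a special case of scheduling split intervals \cite{split}, which yields ratio $2(T+\Delta+1)$. Our ratio is smaller than both of these, and we know of no other improvement on \cite{prasad} for MU scheduling with arbitrary metrics.

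Without the RB constraints and the generic knapsacks, the problem is weighted $k$-set packing. Chandra and Halld\'orsson \cite{ch} and Berman \cite{berman} treated it by local search, the latter reaching $(k+1)/2+\epsilon$. After a series of improvements (see \cite{tz}), Hajiaghayi and Mittal \cite{hm} and Hu, Ma, Wu, Zhang and Chen \cite{hu} showed that the optimal leading term is $k/4$, under standard complexity assumptions. The lower order term in \cite{hm} is $O(\sqrt k)$ for unit weights and $O(k/\log k)$ for general weights. These guarantees extend to conflict graphs with no induced $K_{1,k+1}$. They do not apply to the LTE UL, where one long chunk can meet arbitrarily many disjoint short chunks.

We use several ideas from this literature. The squared-weight local search and the charging of an item to its heaviest neighbor come from \cite{berman,ch}, and the round-or-cut scheme comes from \cite{carr}. What we add is the calibration of the search weights against a fractional solution, which accounts for the chunks. Our rounding algorithm follows the design of \cite{hm}: a relaxation with local distributions, a regularized quadratic potential, and a descent through small independent sets. What we add is a descent that works for a quadratic objective and for arbitrary weights without splitting them into classes. Our treatment of the knapsacks combines partial enumeration \cite{fc} with the guessing technique of Chekuri and Khanna \cite{ck}.

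\section{The MU Scheduling Problem and its Approximability}

We recall the model of \cite{prasad}. A cell has $N$ RBs and $K$ users, and the users are partitioned into groups $\Gc_1,\ldots,\Gc_L$. A \emph{chunk} is a non-empty set of consecutive RBs. Let $\Mc$ be the set of all pairs $e=(\Uc_e,\cb_e)$, where $\cb_e$ is a chunk and $\Uc_e$ is a non-empty set of at most $T$ users from distinct groups. The input gives each pair a rational metric $p_e\geq0$, which is its weighted sum rate. It also gives rational weights $\beta^q_e\in[0,1]$ for $1\leq q\leq J$, and binary weights $\alpha^q_e$ for $q$ in a finite set $\Ic$, with $\sum_{q\in\Ic}\alpha^q_e\leq\Delta$. The problem is
\begin{equation}\tag{P1}
\begin{aligned}
\max_{x\in\{0,1\}^{\Mc}}\ &\sum_{e}p_ex_e\quad\text{subject to}\\
&\sum_{e:\,\Uc_e\cap\Gc_j\neq\emptyset}x_e\leq1\quad(1\leq j\leq L), &&\sum_{e:\,i\in\cb_e}x_e\leq1\quad(1\leq i\leq N),\\
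&\sum_e\beta^q_ex_e\leq1\quad(1\leq q\leq J), &&\sum_e\alpha^q_ex_e\leq1\quad(q\in\Ic).
\end{aligned}
\end{equation}
Its optimal value is denoted by $\Wopt$. For a vector $a$ and a set $B$ we write $a(B)=\sum_{e\in B}a_e$. The incidence vector of $B$ is $\one_B$, and $t^+=\max\{t,0\}$.

Our two modules work on a simpler problem. There are $n$ \emph{items}. Item $e$ has a metric $p_e\geq0$, a chunk $\cb_e$, and a set $R_e$ of \emph{tokens} with $1\leq|R_e|\leq k$. Two items \emph{conflict} if they share a token or an RB, so every item conflicts with itself. A set is \emph{independent} if no two distinct members conflict. The task is
\begin{equation}\tag{P2}
\OPT=\max\{p(S):S\text{ is independent}\}.
\end{equation}
We regard a pair $e\in\Mc$ as an item whose tokens are the groups that $\Uc_e$ meets and the indices $q\in\Ic$ with $\alpha_e^q=1$. For $J=0$ this turns (P1) into (P2) with $k=T+\Delta$.

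Order the items by the last RB of their chunks, breaking ties arbitrarily. Write $f\to e$ if $f$ comes before $e$ and $\cb_f\cap\cb_e\neq\emptyset$. In that case $\cb_e$ contains the last RB of $\cb_f$. Hence every $x\geq0$ that obeys the \emph{RB constraints} $\sum_{e:\,i\in\cb_e}x_e\leq1$ satisfies
\begin{equation}\label{eq:above}
\sum_{e:\,f\to e}x_e\leq1\qquad\text{for every item }f.
\end{equation}
This standard observation (cf.\ \cite{split}) is all that we use about contiguity.

Algorithm I reduces (P1) to polynomially many instances of (P2). It then calls two modules, which are described in Sections \ref{sec:ls} and \ref{sec:pot}. Throughout, $\delta$ is a fixed accuracy parameter such that $1/\delta$ is an integer and $\delta\leq1/4$.

\begin{table}[ht]
\caption{{\bf Algorithm I: MU scheduling}}
\begin{algorithmic}[1]
\STATE Build the list of Proposition \ref{prop:knap}. Each entry consists of a partial allocation $H$ and an instance $\Jc$ of (P2).
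\STATE For each entry, run Algorithms IIa and IIb on $\Jc$ and let $S$ be the better output. Take $S=\emptyset$ if $\Jc$ has no item of positive metric.
\STATE Return the best of the allocations $H\cup S$.
\end{algorithmic}
\end{table}

\begin{theorem}\label{thm:main}
Fix $T\geq1$, $\Delta\geq0$, $J\geq0$ and $\epsilon>0$. Put $k=T+\Delta+\min\{J,1\}$ and
\[
\rho(k)=\min\left\{\frac k2+\frac53,\ \frac{(\sqrt k+1)^2}{4}+4\right\}.
\]
For a sufficiently small constant $\delta$, Algorithm I runs in deterministic polynomial time and returns a feasible allocation for (P1) whose weighted sum rate $\hat W$ satisfies
\[
\hat W\geq\frac{\Wopt}{\rho(k)+\epsilon}.
\]
\end{theorem}

\begin{proof}
We invoke three propositions that are proved in the appendices. By Proposition \ref{prop:knap}, the list is built in polynomial time and every allocation $H\cup S$ is feasible. Moreover, some entry has $p(H)+\OPT(\Jc)\geq(1-2J\delta)\Wopt$. By Propositions \ref{prop:ls} and \ref{prop:pot}, both modules run in polynomial time and $p(S)\geq(1/\rho(k)-3\delta)\OPT(\Jc)$. For $3\delta<1/\rho(k)$ it follows that
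\[
\hat W\geq\left(\frac1{\rho(k)}-3\delta\right)(1-2J\delta)\Wopt .
\]
The factor on the right tends to $1/\rho(k)$ as $\delta\to0$.
\end{proof}

Since $\rho(k)=k/4+O(\sqrt k)$, the theorem matches the known hardness of multi-dimensional matching.

\begin{corollary}
Suppose that ${\rm NP}\not\subseteq{\rm BPP}$. For every fixed $J$, the best ratio achievable for (P1) in polynomial time is $(1/4+o(1))(T+\Delta)$ as $T+\Delta\to\infty$.
\end{corollary}

\begin{proof}
Only the lower bound remains. By \cite[Theorem 1.5]{hm} (see also \cite{hu}), for every $\epsilon>0$ and all sufficiently large $d$, approximating unweighted $d$-dimensional matching within $d/(4+\epsilon)$ is NP-hard under randomized reductions. Take such an instance with $d=T+\Delta$. Let the vertices of the first $T$ parts be the users, each in a group of its own, and let the other vertices form $\Ic$. Create one RB for each hyperedge. The pair formed by the users of a hyperedge and its RB gets metric one, and has $\alpha^q_e=1$ exactly for the other $\Delta$ vertices $q$ of that hyperedge. All remaining metrics and weights are zero. The feasible sets of unit-metric pairs are then precisely the matchings.
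\end{proof}

Table \ref{tab:cmp} compares the guarantees. The rows with $\Delta=8T$ correspond to the control channel model of \cite{prasad}, in which a user occupies at most eight control channel elements.

\begin{table}[ht]
\centering
\caption{Approximation ratios (decimals are rounded up)}\label{tab:cmp}
\begin{tabular}{|c|c|c|c|}\hline
$(T,\Delta,J)$ & \cite[Thm.~1]{prasad}, general & \cite[Thm.~1]{prasad}, all $\beta^q_e\leq1/2$ & $\rho(k)$\\\hline
$(2,0,0)$ & 3 & 3 & 2.67\\\hline
$(1,0,1)$ & 5 & 4 & 2.67\\\hline
$(2,0,1)$ & 6 & 5 & 3.17\\\hline
$(2,0,6)$ & 21 & 15 & 3.17\\\hline
$(2,16,3)$ & 28 & 25 & 11.17\\\hline
$(4,32,3)$ & 46 & 43 & 16.55\\\hline
\end{tabular}
\end{table}

\section{Local Search with Calibrated Scales}\label{sec:ls}

The first module assigns a positive \emph{scale} $s_e$ to every item and locally maximizes $\sum_{e\in S}s_e^2$. The scales depend on a fractional allocation $x$. For $a,b>0$ define
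\[
\phi(a,b)=\min\left\{a,\ \frac a3+\frac{a^2}{b}\right\},\qquad
\psi(a,b)=\begin{cases}a,&a\leq b,\\ 2b-b^2/a,&a\geq b.\end{cases}
\]
Both functions are continuous and homogeneous of degree one, and both take values in $(0,a]$. The \emph{charge} of item $e$ is
\begin{equation}\label{eq:charge}
\Theta_e(s,x)=(k+1)s_e+\sum_{g:\,e\to g}x_g\,\phi(s_e,s_g)+\sum_{f:\,f\to e}x_f\,\psi(s_e,s_f).
\end{equation}
We will choose the scales so that every charge is close to the corresponding metric.

Given an independent set $S$, let $C_S(B)$ be the set of members of $S$ that conflict with some member of $B$. We call $B$ \emph{improving} if it is independent, $|B|\leq\delta^{-2}$, and
\[
\sum_{e\in B}s_e^2>\sum_{e\in C_S(B)}s_e^2 .
\]
Lemma \ref{lem:cut} shows that if there is no improving set, then the affine inequality
\begin{equation}\label{eq:cut}
(2-\delta)\sum_es_ez_e\leq\sum_{e\in S}\Theta_e(s,z)
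\end{equation}
holds for every $z$ in the convex hull of the independent sets. Algorithm IIa either finds that $x$ satisfies (\ref{eq:cut}), in which case $S$ is a good solution, or uses (\ref{eq:cut}) as a cutting plane.

\begin{table}[ht]
\caption{{\bf Algorithm IIa: Local search module}}
\begin{algorithmic}[1]
\STATE Put $D=k+1+2n$ and rescale the metrics so that the largest is $p_{\max}=nD/\delta$.
\STATE For each integer $Z\in[0,np_{\max}]$, run the ellipsoid method and answer each query $x$ by steps 3--6.
\STATE \quad If $x$ violates an RB constraint, a bound $x_e\geq\delta/n$, or $\sum_ep_ex_e\geq Z$, return that inequality.
\STATE \quad Otherwise set all $s_e=1$. While some $e$ has $|\Theta_e(s,x)-p_e|>D$, add one to $s_e$ if $\Theta_e(s,x)<p_e$, and subtract one if not.
\STATE \quad Set $S=\emptyset$. While an improving set $B$ exists, replace $S$ by $(S\setminus C_S(B))\cup B$.
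\STATE \quad If $z=x$ satisfies (\ref{eq:cut}), record $S$ and end the run for this $Z$. If not, return (\ref{eq:cut}).
\STATE Output the recorded set of largest total metric.
\end{algorithmic}
\end{table}

\begin{remark}
In Berman's analysis of set packing, the scale of an item is its metric and its charge is $(k+1)s_e$. That fails here, because a selected long chunk may block any number of short ones. The two sums in (\ref{eq:charge}) estimate this blocking, with $x$ standing in for the unknown optimum. An item that blocks much valuable mass gets a small scale and is easily displaced. If $x$ is a poor stand-in, the local optimum yields a cut that excludes it.
\end{remark}

\section{Potential Based Rounding}\label{sec:pot}

For a set $Q$ of tokens, let $U_Q$ be the set of items that hold a token in $Q$. Put $\Nc(e)=U_{R_e}$, so that $e\in\Nc(e)$. Rescale the metrics so that the largest is one, and let $M=k^{1+2/\delta}$. The second module maximizes $\sum_ep_ex_e$ subject to the RB constraints and the following condition.
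\begin{quote}
(L)\quad For every set $Q$ of at most $M$ tokens, the restriction of $x$ to $U_Q$ is a convex combination of incidence vectors of independent subsets of $U_Q$.
\end{quote}
An independent subset of $U_Q$ has at most $|Q|$ members, so this is a linear program of polynomial size. Its value is at least $\OPT\geq1$.

Take an optimal $x$ and discard the items with $p_ex_e<\delta/n$. We keep writing $n$ for the original number of items. The constraints remain valid, every remaining item has $p_e,x_e\geq\delta/n$, and
\[
W:=\sum_ep_ex_e\geq(1-\delta)\OPT .
\]
Choose rationals $\ell$ and $s_e$ of polynomial encoding length with
\[
\sqrt k\leq\ell\leq(1+\delta)\sqrt k,\qquad(1+\delta)p_e\leq s_e^2\leq(1+\delta)^2p_e .
\]
These scales are unrelated to those of Section \ref{sec:ls}. Set
\[
\gamma=\frac{(1+\delta)(1+1/\ell)}8,\quad\rho'=4+2\gamma(k+\ell)(1+\delta)^2,\quad\eta=\frac{\delta^2}{4n^2},\quad\xi=\frac{\eta}{2+\ell n/\delta}.
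\]
The module maintains a set $S$ of committed items and a vector $y\geq0$. Its potential is $\Pi(S,y)=F(\one_S+y)-P(y)$, where
\begin{align*}
F(u)&=\sum_ep_eu_e-\sum_{f\to e}p_fu_fu_e,\\
P(y)&=\frac\gamma2\left(\sum_e\sum_{f\in\Nc(e)}s_es_fy_ey_f+\ell\sum_e\frac{s_e^2y_e^2}{x_e}\right).
\end{align*}
A \emph{move} is a pair $(A,Q)$, where $A$ is a non-empty independent subset of the support of $y$ and $Q$ is a token set that contains all the tokens of $A$. Let $y^Q$ be $y$ with its coordinates in $U_Q$ set to zero. Making the move replaces $(S,y)$ by $(S\cup A,y^Q)$.

\begin{table}[ht]
\caption{{\bf Algorithm IIb: Rounding module}}
\begin{algorithmic}[1]
\STATE Compute $x$ and the parameters above. Set $S=\emptyset$ and let $y$ be $2x/\rho'$ rounded down to multiples of $\xi$.
\STATE While changing a positive coordinate of $y$ by $\pm\xi$ raises $\Pi(S,y)$ by at least $\xi^2$, make that change.
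\STATE If $y\neq0$, make a move $(A,Q)$ with $|Q|\leq M$ that maximizes $\Pi(S\cup A,y^Q)$, and go to step 2.
\STATE Output the set of all $f\in S$ for which no $e\in S$ has $f\to e$.
\end{algorithmic}
\end{table}

\begin{remark}
Committed items never share a token, but their chunks may overlap. The function $F$ pays for each overlap with the metric of the item that step 4 removes. By (\ref{eq:above}), these payments add up to at most $c^2W$ at the point $cx$. This is why contiguity contributes only the additive constant $4$ to the ratio.
\end{remark}

\section{Conclusions and Open Problems}

For fixed $T$, $\Delta$ and $J$, we lowered the approximation ratio for MU scheduling in the LTE UL to $\rho(k)+\epsilon$. The new ratio does not grow with the number of generic knapsacks beyond the first, and its leading term is optimal unless ${\rm NP}\subseteq{\rm BPP}$. We have not determined the best ratio for any particular small value of the parameters, such as $T=2$ and $\Delta=J=0$. Our algorithms are also far slower than the LRT based one, and we have not simulated them. It would be useful to know whether a ratio below $3$ for two co-scheduled users can be had at a complexity close to that of \cite{prasad}.

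\section{Appendix: Proposition 1 and the Removal of the Generic Knapsacks}

\begin{proposition}\label{prop:knap}
Fix $T,\Delta,J,\delta$ and let $k=T+\Delta+\min\{J,1\}$. In polynomial time one can build a list of entries $(H,\Jc)$ with the properties below. Here $H\subseteq\Mc$, and $\Jc$ is an instance of (P2) whose items are copies of pairs in $\Mc\setminus H$.
\begin{enumerate}
\item For every entry and every independent set $S$ of $\Jc$, the allocation $H\cup S$ is feasible for (P1) and has value $p(H)+p(S)$.
\item Some entry has $p(H)+\OPT(\Jc)\geq(1-2J\delta)\Wopt$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $J=0$ one entry with $H=\emptyset$ suffices. Let $J\geq1$, $\mu=|\Mc|$ and $\zeta=\delta/(2J+3)$.

Enumerate all feasible allocations $H$ with $|H|\leq1/\delta$. Given $H$, put $c_q=1-\beta^q(H)$. Retain the pairs $e$ that conflict with no member of $H$ and have $\beta^q_e\leq c_q$ for all $q$. Let $b^q_e=\beta^q_e/c_q$, with $b^q_e=0$ if $c_q=0$.

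Let $\omega_e$ be the least number in $\{1,1/2,1/4,\ldots\}$ that is at least $\max\{1/\mu,b^1_e,\ldots,b^J_e\}$. Round each $b^q_e$ up to a multiple $\bar b^q_e$ of $\zeta\omega_e$. As $1/\zeta$ is an integer, $\bar b^q_e\leq\omega_e$. The \emph{type} of $e$ is $(\omega_e,\bar b^1_e,\ldots,\bar b^J_e)$, and we write $\omega_t,\bar b^q_t$ for the entries of a type $t$. The number $\nu$ of types that occur is at most $(1+\log_2\mu)(1+1/\zeta)^J$.

Next enumerate all non-negative integer vectors $(a_t)$, indexed by these types, with $\sum_ta_t\leq\nu(2J+3)/\zeta$. There are at most $2^{\nu+\nu(2J+3)/\zeta}$ of them, which is polynomial in $\mu$. Define the quotas
\[
m_t=\left\lfloor\frac{a_t\zeta}{\nu\omega_t}\right\rfloor\leq(2J+3)\mu,
\]
and keep the vector only if
\begin{equation}\label{eq:quota}
\sum_tm_t\bar b^q_t\leq1\qquad(1\leq q\leq J).
\end{equation}
The instance $\Jc$ has $m_t$ copies of each retained pair of type $t$. The $j$th copy has the metric, chunk and tokens of the pair, and also the new token $(t,j)$. An independent set contains at most one copy of each pair and at most $m_t$ items of type $t$. So (\ref{eq:quota}) gives the first property.

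For the second property, let $O$ be an optimal allocation. If $|O|\leq1/\delta$, take $H=O$ and $a=0$. Otherwise let $H$ consist of the $1/\delta$ pairs of $O$ with the largest metrics. Every pair of $O\setminus H$ is retained and has metric at most $\delta\Wopt$. Also $b^q(O\setminus H)\leq1$ for all $q$.

Starting from $O\setminus H$, do the following for $q=1,\ldots,J$ in turn. Delete pairs with $b^q_e>0$ in non-decreasing order of $p_e/b^q_e$, until at least a fraction $\delta$ of the current $b^q$-load has been deleted. The pairs deleted before the last one carry less than a fraction $\delta$ of the load, and hence at most a fraction $\delta$ of the metric. Each round thus loses at most $2\delta\Wopt$. The final set $O'$ satisfies
\[
p(H)+p(O')\geq(1-2J\delta)\Wopt,\qquad b^q(O')\leq1-\delta,\qquad\omega(O')\leq2(J+1).
\]
The last bound holds because $\omega_e\leq2(1/\mu+\sum_qb^q_e)$.

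Let $O'$ contain $n_t$ pairs of type $t$ and put $a_t=\lceil n_t\omega_t\nu/\zeta\rceil$. Then $\sum_ta_t\leq2(J+1)\nu/\zeta+\nu$, so this vector is enumerated. Its quotas obey $m_t\geq n_t$ and $(m_t-n_t)\omega_t\leq\zeta/\nu$. Therefore
\[
\sum_tm_t\bar b^q_t\leq\bar b^q(O')+\zeta\leq1-\delta+2(J+1)\zeta+\zeta=1,
\]
and the vector is kept. Giving distinct indices $j$ to the pairs of each type turns $O'$ into an independent set of $\Jc$.
\end{proof}

\section{Appendix: Proposition 2 and the Analysis of Algorithm IIa}

\begin{proposition}\label{prop:ls}
For fixed $k\geq1$ and $\delta$, Algorithm IIa runs in polynomial time and returns an independent set of metric at least $\left(\frac1{k/2+5/3}-3\delta\right)\OPT$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:scale} below, step 4 takes polynomial time and yields integer scales in $[1,p_{\max}]$. Each exchange in step 5 increases the integer $\sum_{e\in S}s_e^2\leq np_{\max}^2$, so this step takes polynomial time as well. The bound on the scales also shows that the encoding length of every returned inequality is at most a polynomial in the input size, whatever the query is.

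We use the following property of the ellipsoid method \cite[Chapter 6]{gls}. If every query is answered by a violated inequality whose encoding length is at most a given bound, then the method stops in time polynomial in that bound and the dimension, and the returned inequalities have no common solution. In particular, every run in step 2 takes polynomial time.

Let $O$ be an optimal independent set and consider the run with $Z=\lfloor(1-\delta)\OPT\rfloor$. The point
\[
x^*=(1-\delta)\one_O+\frac\delta n\sum_e\one_{\{e\}}
\]
satisfies all the inequalities of step 3. It lies in the convex hull of the independent sets, so by Lemma \ref{lem:cut} it also satisfies every inequality returned in step 6. The run must therefore end by recording a set $S$. Let $x$ and $s$ be the query and the scales at that moment.

For all $a,b>0$ we have $\phi(a,b)+\psi(b,a)\leq7a/3$. Indeed, the sum is at most $2a$ if $b\leq a$, and at most $(a/3+a^2/b)+(2a-a^2/b)$ if $b\geq a$. Together with (\ref{eq:above}), this gives
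\begin{align*}
Z-nD\leq\sum_ex_e\Theta_e(s,x)&=(k+1)\sum_es_ex_e+\sum_{f\to e}x_fx_e\bigl(\phi(s_f,s_e)+\psi(s_e,s_f)\bigr)\\
&\leq\left(k+\frac{10}3\right)\sum_es_ex_e .
\end{align*}
Since $x$ satisfies (\ref{eq:cut}), we also have
\[
p(S)\geq\sum_{e\in S}\Theta_e(s,x)-nD\geq(2-\delta)\sum_es_ex_e-nD .
\]
Finally, $1\leq nD=\delta p_{\max}\leq\delta\,\OPT$, and so $Z-nD\geq(1-3\delta)\OPT$. Hence
\[
\frac{p(S)}{\OPT}\geq\frac{(2-\delta)(1-3\delta)}{k+10/3}-\delta\geq\frac1{k/2+5/3}-3\delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scale}
Suppose that $x$ obeys the RB constraints and $x_e\geq\delta/n$ for all $e$. Then step 4 of Algorithm IIa stops after polynomially many updates, and all scales stay in $[1,p_{\max}]$.
\end{lemma}

\begin{proof}
We have $s_e\leq\Theta_e(s,x)\leq Ds_e$. A scale is therefore decreased only if it exceeds one, and increased only if it is below $p_e-D$. This proves the bounds on the scales.

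The functions $\phi$ and $\psi$ are piecewise smooth. Write $\partial_1$ and $\partial_2$ for their partial derivatives. Away from the breakpoints,
\[
\tfrac13\leq\partial_1\phi\leq\tfrac53,\qquad0\leq\partial_1\psi\leq1,\qquad0\leq\partial_2\psi\leq2,\qquad|\partial_2\phi(a,b)|\leq\partial_1\psi(b,a).
\]
In the last inequality both sides equal $a^2/b^2$ when $a<2b/3$, and the left side is zero when $a>2b/3$.

Consider the error $E=\sum_gx_g|\Theta_g(s,x)-p_g|$, and carry out one update of $s_e$ continuously at unit speed. The charge $\Theta_e$ is increasing in $s_e$ with slope at most $D$. It thus moves towards $p_e$ without reaching it, and the term of $e$ in $E$ falls at rate $x_e\,\partial\Theta_e/\partial s_e$. The term of any other item $g$ rises at rate at most $x_g|\partial\Theta_g/\partial s_e|$. So, almost everywhere along the update, $E$ falls at rate at least
\[
x_e\Bigl[k+1+\sum_{g:\,e\to g}x_g\bigl(\partial_1\phi(s_e,s_g)-\partial_2\psi(s_g,s_e)\bigr)+\sum_{f:\,f\to e}x_f\bigl(\partial_1\psi(s_e,s_f)-|\partial_2\phi(s_f,s_e)|\bigr)\Bigr].
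\]
The first sum is at least $-5/3$ by (\ref{eq:above}), and the second is non-negative. Each update therefore lowers $E$ by at least $x_e/3\geq\delta/(3n)$. Initially $E\leq n(D+p_{\max})$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:cut}
Suppose that the scales are positive and that the independent set $S$ has no improving set. Then (\ref{eq:cut}) holds for every $z$ in the convex hull of the independent sets.
\end{lemma}

\begin{proof}
Both sides of (\ref{eq:cut}) are affine in $z$, so we may take $z=\one_O$ with $O$ independent. For $o\in O$ the set $C_o=C_S(\{o\})$ is non-empty, since $\{o\}$ is not improving. Let $h(o)$ be a member of $C_o$ with the largest scale, and put
\[
\sigma_o=\Bigl(s_o^2-\sum_{e\in C_o\setminus\{h(o)\}}s_e^2\Bigr)^+ .
\]
With $\chi=\min\{\phi,\psi\}$, we first show that
\begin{equation}\label{eq:point}
2s_o\leq\frac{\sigma_o}{s_{h(o)}}+\sum_{e\in C_o}\chi(s_e,s_o).
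\end{equation}
By homogeneity we may assume $s_o=1$. Let $m=s_{h(o)}$, and let $r$ be the sum of the squared scales of the other members of $C_o$. Then $\sigma_o=(1-r)^+$. Note that $\chi(u,1)$ equals $\min\{u,u/3+u^2\}$ for $u\leq1$ and $2-1/u$ for $u\geq1$.

Suppose $m\geq1$. Since $\chi(u,1)\geq\min\{u^2,1\}$ for all $u$, the right side of (\ref{eq:point}) is at least
\[
\frac{(1-r)^+}m+2-\frac1m+\min\{r,1\}\geq2 .
\]
Suppose $m<1$. The quotient $\chi(u,1)/u^2=\min\{1/u,1+1/(3u)\}$ is decreasing on $(0,1]$. Let $\kappa\leq1/m$ be its value at $m$. The right side of (\ref{eq:point}) is at least
\[
\kappa(1-r)^++\kappa(m^2+r)\geq\kappa(1+m^2).
\]
This is at least $2$, because $(1+m^2)/m\geq2$ and
\[
(3m+1)(1+m^2)-6m=(3m+4)\left(m-\tfrac12\right)^2+\tfrac m4\geq0 .
\]
Thus (\ref{eq:point}) holds in both cases.

Call $o$ \emph{significant} if $\sigma_o>\delta s_os_{h(o)}$. As $s_o\geq\sqrt{\sigma_o}$, such an item has $\sigma_o>\delta^2s_{h(o)}^2$. Fix $h\in S$, and let $B$ be any set of at most $\delta^{-2}$ significant items $o$ with $h(o)=h$. Since $B$ is not improving,
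\[
\sum_{o\in B}s_o^2\leq\sum_{e\in C_S(B)}s_e^2\leq s_h^2+\sum_{o\in B}(s_o^2-\sigma_o).
\]
That is, $\sigma(B)\leq s_h^2$. This rules out $|B|=\delta^{-2}$. There are hence fewer than $\delta^{-2}$ significant items with $h(o)=h$, and we may take $B$ to be all of them. Summing over $h$ and adding the items that are not significant, we get
\begin{equation}\label{eq:surplus}
\sum_{o\in O}\frac{\sigma_o}{s_{h(o)}}\leq s(S)+\delta s(O).
\end{equation}

Now fix $e\in S$. At most $k$ members $o$ of $O$ share a token with $e$, counting $e$ itself if $e\in O$. Each of them has $\chi(s_e,s_o)\leq s_e$. Any other $o\in O$ that conflicts with $e$ satisfies $e\to o$ or $o\to e$. Bounding $\chi$ by $\phi$ in the first case and by $\psi$ in the second gives
\[
\sum_{o\in O:\,e\in C_o}\chi(s_e,s_o)\leq\Theta_e(s,\one_O)-s_e .
\]
Summing (\ref{eq:point}) over $O$ and applying this bound and (\ref{eq:surplus}) yields (\ref{eq:cut}).
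\end{proof}

\section{Appendix: Proposition 3 and the Analysis of Algorithm IIb}

\begin{proposition}\label{prop:pot}
Let $\bar\rho=(\sqrt k+1)^2/4+4$. For fixed $k\geq1$ and $\delta$, Algorithm IIb runs in polynomial time and returns an independent set of metric at least $(1/\bar\rho-3\delta)\OPT$.
\end{proposition}

\begin{proof}
We begin with the initial potential. Condition (L) for single tokens gives $x(\Nc(e))\leq k$. Using $s_es_f\leq(s_e^2+s_f^2)/2$ in $P$ and (\ref{eq:above}) in $F$, we obtain for all $c\geq0$
\[
P(cx)\leq\frac\gamma2c^2(k+\ell)(1+\delta)^2W,\qquad F(cx)\geq(c-c^2)W .
\]
Thus $\Pi(\emptyset,cx)\geq(c-\rho'c^2/4)W$, which equals $W/\rho'$ at $c=2/\rho'$. Rounding down lowers the linear term by at most $n\xi\leq\delta$, and it does not increase the subtracted terms. The initial potential is therefore at least $W/\rho'-\delta$.

Next consider a state $(S,y)$ at the end of step 2, and suppose that the support $V$ of $y$ is non-empty. For $e\in V$ let $\pi_e=\partial\Pi(S,y)/\partial y_e$. Since $\gamma s_e^2\leq1$, the second derivative in this coordinate has absolute value $\gamma s_e^2(1+\ell/x_e)\leq1+\ell n/\delta$. Neither of the changes $\pm\xi$ gains $\xi^2$, so
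\[
|\pi_e|\leq\xi(2+\ell n/\delta)=\eta .
\]
Moreover $\eta\leq\delta p_e$, which gives $p_e+\eta\leq s_e^2$. From $-\eta\leq\pi_e\leq p_e-2\gamma s_e^2y_e$ and $\gamma\geq1/8$ we deduce $y_e\leq4$.

For $u$ supported on $V$, define $G(u)=F(\one_S+u)-\sum_{e\in V}\pi_eu_e$. The linear coefficient of $u_e$ in $G$ is at most $p_e+\eta\leq s_e^2$, and the gradient of $G-P$ on $V$ vanishes at $y$. Lemma \ref{lem:descent} below provides a move $(A,Q)$ with $|Q|\leq M$ and
\[
\Pi(S\cup A,y^Q)\geq\Pi(S,y)+\sum_{e\in V}\pi_e(\one_A+y^Q-y)_e\geq\Pi(S,y)-4n\eta .
\]
The move chosen in step 3 is at least as good. It is found by enumeration, as $|A|\leq|Q|\leq M$.

The support of $y$ never grows and every move shrinks it. So there are at most $n$ moves, and together they lose at most $4n^2\eta\leq\delta$. At all times
\[
\Pi(S,y)\leq n+\sum_ep_e(y_e-\gamma y_e^2/2)\leq5n .
\]
Step 2 therefore makes $O(n/\xi^2)$ changes in total, and the running time is polynomial.

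A move zeroes every item that shares a token with $A$, so distinct members of $S$ share no token. Step 4 removes the earlier item of every overlapping pair, and its output is thus independent. Each removed item $f$ has $p_f$ subtracted at least once in $F(\one_S)$. Hence the output has metric at least $F(\one_S)=\Pi(S,0)\geq W/\rho'-2\delta$.

Finally, $(1+1/\ell)(k+\ell)\leq(1+\delta)(\sqrt k+1)^2$, and so $\rho'\leq(1+\delta)^4\bar\rho$. Using $\OPT\geq1$ and $\bar\rho\geq5$, we conclude that
\[
\frac W{\rho'}-2\delta\geq\left(\frac{1-5\delta}{\bar\rho}-2\delta\right)\OPT\geq\left(\frac1{\bar\rho}-3\delta\right)\OPT .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:descent}
Let $y\geq0$ have non-empty support $V$. On vectors supported on $V$, let
\[
G(u)=a_0+\sum_{e\in V}a_eu_e-\sum_{f\to e}p_fu_fu_e,\qquad\text{where }a_e\leq s_e^2\text{ for all }e\in V.
\]
Suppose that $\partial_e(G-P)(y)=0$ for all $e\in V$. Then some move $(A,Q)$ with $|Q|\leq M$ satisfies
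\[
G(\one_A+y^Q)-P(y^Q)\geq G(y)-P(y).
\]
\end{lemma}

\begin{proof}
In this proof all sets of items are restricted to $V$. Put $v_e=\gamma s_ey_e$ and $g^Q_e=\partial_eG(y^Q)$. The hypothesis reads
\begin{equation}\label{eq:stat}
g^\emptyset_e=s_e\left(v(\Nc(e))+\frac{\ell v_e}{x_e}\right).
\end{equation}
The quadratic coefficients of $G$ are non-positive. For $Q\subseteq Q'$ we therefore have
\begin{equation}\label{eq:mono}
0<g^\emptyset_e\leq g^Q_e\leq g^{Q'}_e\leq s_e^2 .
\end{equation}

\emph{Gain and loss of a move.} No quadratic term of $G$ involves only members of an independent set. The gain of a move $(A,Q)$ is thus
\[
\Gamma:=G(\one_A+y^Q)-G(y^Q)=\sum_{e\in A}g^Q_e>0 .
\]
Its loss is $\Lambda:=(G-P)(y)-(G-P)(y^Q)$. We have to find a move with $\Lambda\leq\Gamma$.

Write $U=U_Q$, and $d_f=v(\Nc(f)\setminus U)$ for $f\in U$. Then $\partial_f(G-P)(y^Q)=g^Q_f-s_fd_f$ for $f\in U$. The trapezoid rule is exact for the derivative of a quadratic, and the gradient of $G-P$ at $y$ is zero. Hence $\Lambda=\frac12\sum_{f\in U}y_f(g^Q_f-s_fd_f)$. By (\ref{eq:mono}),
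\begin{equation}\label{eq:loss}
2\gamma\Lambda=\sum_{f\in U}v_f\Bigl(\frac{g^Q_f}{s_f}-d_f\Bigr)\leq\sum_{f\in U}v_f\Bigl(\sqrt{g^Q_f}-d_f\Bigr).
\end{equation}

\emph{The descent.} Define the \emph{rate} of a move as $v(U_Q)/\Gamma$. A \emph{successor} of $(A,Q)$ is a move $(B,Q')$ with $B\subseteq U_Q$ and $Q'=Q\cup\bigcup_{f\in B}R_f$. Each member of $B$ holds its own token of $Q$, so $|Q'|\leq|Q|+(k-1)|B|\leq k|Q|$.

Let $s_{\max}=\max_{e\in V}s_e$ and $\tau_0=\min_{e\in V}v(\Nc(e))/g^\emptyset_e$. By (\ref{eq:stat}), $\tau_0\leq1/s_{\max}$. Start from the move $(\{e\},R_e)$ for an item $e$ that attains $\tau_0$. Its rate is at most $\tau_0$ by (\ref{eq:mono}). As long as the current rate $\tau$ exceeds $1/(4s_{\max})$ and some successor has rate at most $\tau/(1+\delta)$, pass to that successor. Since $(1+\delta)^{2/\delta}\geq4$, this happens at most $2/\delta$ times. We end at a move $(A,Q)$ with $|Q|\leq M$ and rate $\tau\leq\tau_0$. We claim that this move has $\Lambda\leq\Gamma$.

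\emph{The final move.} If $\tau\leq1/(4s_{\max})$, then (\ref{eq:loss}) gives
\[
2\gamma\Lambda\leq s_{\max}v(U)=s_{\max}\tau\Gamma\leq\Gamma/4\leq2\gamma\Gamma .
\]
Otherwise every successor has rate greater than $t=\tau/(1+\delta)$. For each non-empty independent $B\subseteq U$, the successor $(B,Q')$ then satisfies
\[
t\sum_{f\in B}g^Q_f\leq t\sum_{f\in B}g^{Q'}_f<v(U_{Q'})\leq v(U)+\sum_{f\in B}d_f .
\]
Subsets of independent sets are independent. It follows that $\sum_{f\in B}(tg^Q_f-d_f)^+\leq v(U)$ for every independent $B\subseteq U$. Averaging over the convex combination in condition (L) yields
\begin{equation}\label{eq:avg}
\sum_{f\in U}x_f\,(tg^Q_f-d_f)^+\leq v(U).
\end{equation}
For every $g\geq0$ we have $\sqrt g-tg\leq1/(4t)$. With (\ref{eq:stat}), (\ref{eq:mono}) and $t\leq\tau_0$, this shows that
\begin{equation}\label{eq:cap}
\frac{\ell v_f}{x_f}=\frac{g^\emptyset_f}{s_f}-v(\Nc(f))\leq\sqrt{g^\emptyset_f}-tg^\emptyset_f\leq\frac1{4t}.
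\end{equation}
Combining (\ref{eq:loss}), (\ref{eq:avg}) and (\ref{eq:cap}), we obtain
\begin{align*}
2\gamma\Lambda&\leq\sum_{f\in U}v_f\Bigl(\sqrt{g^Q_f}-tg^Q_f\Bigr)+\sum_{f\in U}v_f\,(tg^Q_f-d_f)^+\\
&\leq\frac{v(U)}{4t}\left(1+\frac1\ell\right)=\frac{(1+\delta)(1+1/\ell)}4\,\Gamma=2\gamma\Gamma .
\end{align*}
So $\Lambda\leq\Gamma$ in this case too.
\end{proof}

\end{document}
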